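# On the estimation of the second fundamental form from the neighborhood graph alone

Claude

*Autonomous unpublished manuscript*

We determine how accurately the extrinsic curvature of a $d$-dimensional submanifold can be estimated from $n$ sample points when their coordinates are discarded and we only record which pairs are closer than $\epsilon$. The quantity estimated is the harmonic part of the quartic form $\|II(v,v)\|^2$. On a hypersurface, it is equivalent to the trace-free shape operator up to sign. For $d=2,3,4$ and $1\le n\epsilon^d\le\epsilon^{-2}$, its minimax error is
$$\min\big\{1,\ (n^3\epsilon^{2d+4})^{-1/(d+2)}\big\}$$
up to logarithmic factors. For $d\ge5$ our two bounds do not meet, but a polylogarithmic degree already suffices for consistency.

**A toy example.** Roll a flat sheet onto a cylinder of curvature $\kappa_1$. The intrinsic geometry does not change, and neither does the limit of the graph Laplacian. However, a geodesic with displacement $v$ now has a chord of squared length $|v|^2-\kappa_1^2v_1^4/12+O(|v|^6)$, so a few edges are added. Modulo multiples of $|v|^2$, the form $\kappa_1^2v_1^4$ equals $\frac18\kappa_1^2\,\mathrm{Re}(v_1+iv_2)^4$, and this is what we estimate. Table 1 gives the optimal worst-case error for surfaces. At $\epsilon=n^{-1/3}$ we recover $\kappa_1^2$ at a polynomial rate, although rolling changes the neighbors of only a fraction $O(n^{-1/3})$ of the vertices.

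| $\epsilon$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-1/4}$ |
|---|---|---|---|---|
| Degree | $1$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2}$ |
| Minimax error | $1$ | $1$ | $n^{-1/12}$ | $n^{-1/4}$ |

Table 1: Theorem 1 for $d=2$, up to logarithmic factors.

## 1 Problem statement & proof outline

Fix $d\ge2$ and a sufficiently large constant $\gamma$. We consider all triples $(M,P,p)$, where $M\subset\mathbb R^{\tilde d}$ is a $d$-dimensional submanifold of any codimension, $P$ is a probability distribution and $p\in M$, such that inside the ball of radius $1/\gamma$ about $p$:

- $M$ is the graph over $T_pM$ of a map whose second and third derivatives are bounded by $\gamma$;
- $P=\rho\,\mathrm{vol}_M$, with $\rho\ge1/\gamma$ and $\|\rho\|_{C^2}\le\gamma$.

Nothing is assumed outside this ball. Let $X_0=p$, and draw $X_1,\dots,X_n$ independently from $P$. We know $d,\gamma,\epsilon$ and observe only the graph $\mathcal G$ on $\{0,\dots,n\}$ in which $i\sim j$ when $\|X_i-X_j\|<\epsilon$.

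Let $\mathcal H$ be the space of harmonic quartic forms on $\mathbb R^d$, with the norm of $L^2(S^{d-1})$ and the natural action of $O(d)$. There is a unique decomposition
$$Q_p(v):=\|II_p(v,v)\|^2=W_p(v)+|v|^2q_p(v)$$
with $W_p$ harmonic and $q_p$ quadratic. A graph has no preferred basis, so we define the minimax risk as
$$\mathcal R=\inf_{\widehat W}\ \sup_{(M,P,p)}\ \mathbb E\min_U\|\widehat W(\mathcal G)-W_p\circ U\|,$$
where $U$ ranges over linear isometries $\mathbb R^d\to T_pM$. Estimators may be randomized, and we make no claim about running time. Put
$$\lambda=\log(1/\epsilon),\qquad h=(n^3\epsilon^{2d+4})^{-1/(d+2)}.$$

**Theorem 1.** *There are $c,C>0$, depending only on $d$ and $\gamma$, such that for $\epsilon\le c$ and $1\le n\epsilon^d\le\epsilon^{-2}$,*
$$\mathcal R\ge c\lambda^{-1}\min\{1,h\},\tag{1}$$
$$\mathcal R\le C\lambda^C\cdot\begin{cases}\min\{1,h\},&d=2,3,4,\\ (n\epsilon^d)^{-2/d},&d\ge5.\end{cases}\tag{2}$$

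**The target.** On a hypersurface, $W_p$ is the harmonic part of $s^2$, where $s$ is the trace-free part of the second fundamental form. Since $\mathbb R[v]/(|v|^2)$ is an integral domain, $W_p$ determines $s$ up to sign, and the map $s\mapsto W_p$ has injective differential at $s\ne0$. Hence (2) also applies to $\pm s$ at non-umbilic points, with constants depending on $\|s\|$. The examples proving (1) have codimension $d(d+1)/2$, and we do not claim optimality among hypersurfaces.

The whole of $Q_p$ cannot be estimated, however large $n$ is. Embed the unit sphere by $x\mapsto(\sqrt{3/4+\epsilon^2/16}\;x,\ xx^\top/\sqrt8)$. A squared chord $t^2$ becomes $t^2+t^2(\epsilon^2-t^2)/16$, so the graph is unchanged. Yet the value of $Q_p$ on unit vectors changes from $1$ to $7/4+O(\epsilon^2)$.

**Earlier work.** [Kim et al., 2013] estimate $II$ from the coordinates in an $\epsilon$-neighborhood, with an error bound of order $\epsilon$. Their aim is to supply the graph Laplacian with extrinsic information that its limit [Hein et al., 2007] lacks. Theorem 1 measures such information in the unweighted graph itself. For example, if $d\le4$ and $n\epsilon^{d+2}\ge1$, then after discarding vertices it gives $W_p$ with the same error $\epsilon$, up to logarithms. When coordinates are observed, the minimax rates for $II$ are due to [Aamari and Levrard, 2019].

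The closest work on graphs is [Huang et al., 2024], which recovers ambient distances from a dense graph with a fixed, strictly decreasing connection probability. That paper also shows, using curves, that a step function can fail to determine the manifold. Intrinsic distances are treated in [Huang et al., 2025]. For step functions, latent distances and positions are estimated in [Díaz et al., 2020, Arias-Castro et al., 2021, Dani et al., 2022]. We know of no published rate for extrinsic curvature in the present model.

**Outline.** The exponent can be guessed as follows. Use $\epsilon$ as the unit of length, and let $k$ be the degree. A vertex can be located to within about $1/k$, and it belongs to $O(1)$ pairs whose distance is that close to the threshold. Curvature moves the threshold by $\epsilon^2$. A window of radius $r$ therefore gives noise $(k\epsilon^2)^{-1}(nr^d)^{-1/2}$ and bias $r$, and these balance at $r=h$.

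The difficulty is that the signal $\epsilon^2$ can be smaller than every power of the positioning error $1/k$. Sec. 2 proves a coupling lemma and deduces (1). Sec. 3 recovers local coordinates. Sec. 4 constructs a statistic whose bias, given these coordinates, is about $k^{-2}$. Sec. 5 uses symmetry and the coupling lemma to show that the average of this bias is about $\epsilon^2k^{-1/2}$. Sec. 6 aligns and averages many such statistics.

**Conventions.** Constants $c,C$ depend only on $d,\gamma$, and $\epsilon$ is small. We write $x\lesssim y$ or $x=\tilde O(y)$ when $|x|\le C\lambda^Cy$. The ball of radius $r$ about $0$ is $B_r$, $\upsilon_d=\mathrm{vol}(B_1)$, and $\Delta_za=a(\cdot+z)-a$.

An event is *typical* if its complement has probability $O(\epsilon^j)$ for every $j$. Our statistics are bounded, so atypical events do not affect their moments at the orders considered. By Bernstein's inequality and a union bound over a fine grid, typically every ball, lens or piece of a spherical shell used below contains $\mu+O(\lambda\sqrt\mu+\lambda^2)$ points, where $\mu$ is its expected count. Choices made by an estimator are resolved using the labeled graph only.

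## 2 Bound on the distance between two graph laws (1)

A *rule* is a symmetric measurable function $A(x,y)\in\{0,1\}$ that specifies adjacency. We compensate for a small change of rule by moving the vertices one at a time. This is a triangular transport of Knothe–Rosenblatt type. Vertex-by-vertex entropy bounds for geometric graphs also appear in [Liu et al., 2022].

**Lemma 1.** *Let $\Omega\subset\mathbb R^d$ be a ball, let $X_0\in\Omega$ be fixed, and let $X_1,\dots,X_n$ be independent and uniform in $\Omega$, with $k=n/\mathrm{vol}(\Omega)\ge1$. Let $\ell(x,y)$ be symmetric, zero on the diagonal, $2$-Lipschitz in each argument, and increasing at rate at least $1/2$ along rays from $y$.*

*Suppose that a rule $A$ differs from $\mathbb 1[\ell<1]$ only on pairs in $U\times U$ with $|\ell-1|\le\delta$, where $k\delta\le c$ and $\mathrm{dist}(U,\partial\Omega)\ge10\log(1/\delta)$. Put $\nu=1+k\,\mathrm{vol}(U)$.*

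*Then $X$ can be coupled with a copy $X'$ so that, on an event $\mathcal E$, the $A$-graph of $X$ equals the $\mathbb 1[\ell<1]$-graph of $X'$ and $D_i:=|X_i-X_i'|\le1/k$ for all $i$. Moreover,*
$$\mathbb P(\mathcal E^c)\le Ck\delta\sqrt{\nu\log(1/\delta)},\qquad \mathbb E\Big[\mathbb 1_{\mathcal E}\sum_iD_i^2\Big]\le C\nu\delta^2 .$$

*Proof.* **Construction.** Let $a=c_0/k$, with $c_0$ small, and assume $\delta\le a/2$. Put $X_0'=X_0$. Suppose that $X_j'$ has been defined for $j<i$, with $D_j\le a/4$. Set
$$g_j=\ell(\cdot,X_j')-1,\qquad \delta_j=\delta\,\mathbb 1[X_j\in U]+2D_j\le a.$$
The functions $A(\cdot,X_j)$ and $\mathbb 1[g_j<0]$ can disagree only if $\delta_j>0$, and then only where $|g_j|\le\delta_j$.

For $z$ on the wall $\{g_j=0\}$, let $\varrho=\min(a,\min_{l<i,\,l\ne j}|g_l(z)|)$. Let $I_z$ be the segment of the ray from $X_j'$ with center $z$ and half-length $\varrho/8$. On $I_z$ we have $|g_j|\le\varrho/4$ and $|g_l|\ge3\varrho/4$ for $l\neq j$. Thus the nondegenerate segments are pairwise disjoint, and each crosses only its own wall.

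Call $I_z$ *active* if $I_z\subset\Omega$ and $0<\delta_j\le\varrho/32$. Give an active segment the polar measure $r^{d-1}dr$. Map the set $\{A(\cdot,X_j)=1\}$ monotonically onto its inner half, multiplying the measure by a constant. Map the complement onto the outer half in the same way. These sets differ from the two halves only within $2\delta_j$ of $z$. So points move by at most $\min(C\delta_j,a/4)$, and both constants are $1+O(\delta_j/\varrho)$.

Extend this map by the identity, and let $X_i'$ be the image of $X_i$. Given the past, $X_i'$ has a density $L_i$ relative to the uniform law. It equals $1+O(\delta_j/\varrho)$ on an active segment and $1$ elsewhere. All adjacencies to earlier vertices are preserved unless, for some $j$ with $\delta_j>0$, we have $|g_j(X_i)|\le\delta_j$ and the corresponding segment is inactive. Call this a *failure* at $i$.

**Control by the original points.** Form an auxiliary graph by joining $i,j$ when $|\ell(X_i,X_j)-1|\le6a$. Let $K_i$ be the size of the component of $i$. A wall can move only auxiliary neighbors of its center. By induction, all $D_j$ and $\delta_j$ in this component are at most $b_i=\delta C_1^{K_i}$, where $C_1\ge e$ does not depend on $c_0$. They vanish unless the component meets $U$.

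Let $r_i$ be the minimum of $a$ and the second smallest of the gaps $|\ell(X_i,X_j)-1|$, $j\ne i$. We claim that
$$(L_i(X_i)-1)^2+\mathbb 1[\text{failure at }i]\le C\min(1,b_i/r_i)^2\,\mathbb 1[\text{the component meets }U].\tag{3}$$
If the left side is nonzero, the responsible wall $j$ belongs to an auxiliary neighbor of $i$, and the component meets $U$. If $K_i\ge\log(1/\delta)$, then $b_i\ge1$ and (3) is immediate.

Otherwise the component is far from $\partial\Omega$. The point $z$ of wall $j$ on the ray through $X_i$ satisfies $|X_i-z|\le\varrho/8+2\delta_j$. Either $\varrho=a$, or $\varrho=|g_l(z)|$ for a second auxiliary neighbor $l$. In both cases $r_i\le C(\varrho+b_i)$. A failure forces $\varrho\le32b_i$, and (3) follows.

For $0<s\le a$,
$$\mathbb E\,\#\{i:\ K_i=K,\ r_i\le s,\ \text{the component meets }U\}\le C\nu(Cc_0)^{K-1}(s/a)^2.\tag{4}$$
To see this, choose a spanning tree of the component which, if $s<a$, contains the two edges at $i$ with gap at most $s$. Root it at $X_0$ if that vertex belongs to it, and otherwise at a vertex in $U$. The root contributes a factor at most $\nu$. Each other vertex lies in a shell around its parent and contributes $Cka$, or $Cks$ for the two special edges. There are at most $C^K$ marked tree shapes.

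Integrate (3) against (4) and sum over $K$, taking $c_0$ small. The expected sum of the left sides of (3) is at most $C\nu(k\delta)^2\log(1/\delta)$. The case $s=a$ of (4) also gives $\mathbb E\sum D_i^2\le C\nu\delta^2$.

By the chain rule and convexity, the relative entropy of the law of $X'$ with respect to that of $X$ is at most $\sum_i\mathbb E(L_i(X_i)-1)^2$. Pinsker's inequality and a maximal coupling now replace $X'$ by an exact copy of $X$, at the stated cost. □

*Proof of (1).* Let $h_1=\min(1,h)/\lambda$ and $v(x)=h_1^4\chi(x/h_1)$, where $\chi$ is a smooth vector field supported in $B_1$ and equal to $x_1^3e_1$ near $0$. Let $\phi$ be the symmetric part of $\nabla v$. Let $L$ be the operator on symmetric matrices that doubles the $(1,1)$ entry. On a small fixed ball define
$$f_\pm=f\pm g,\qquad f(x)=\big(x,\ \tfrac12L(xx^\top)\big),\qquad g(x)=\big(v(x)-\phi(x)x,\ L^{-1}\phi(x)\big).$$
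Sample the parameter $x$ uniformly and put $p=0$. The third derivatives of $f_\pm$ are bounded, so both models are admissible.

For $z=x-y$, direct expansion gives
$$\langle f(x)-f(y),\,g(x)-g(y)\rangle=z\cdot(v(x)-v(y))-\tfrac12z\cdot(\phi(x)+\phi(y))z .$$
This is the error of the trapezoidal rule for the derivative of $t\mapsto z\cdot v(y+tz)$, so it is $O(h_1|z|^4)$. The squared chords of $f_+$ and $f_-$ differ by four times this quantity.

After rescaling by $1/\epsilon$, Lemma 1 applies with $\ell$ the chord length of $f_-$, with $k\asymp n\epsilon^d$, $\delta=Ch_1\epsilon^2$ and $U=B_{h_1/\epsilon+2}$. The assumption $n\epsilon^d\le\epsilon^{-2}$ gives $h\ge\epsilon$, so $\nu\le Ck(h/\epsilon)^d$. The squared total variation distance between the two graph laws is therefore at most
$$Ck^3\epsilon^{4-d}h^dh_1^2\lambda\le C(h_1/h)^2\lambda\le C/\lambda .$$
On the other hand, $Q_\pm(z)=|z|^4+((2\pm3h_1)^2-1)z_1^4$ at the origin. Hence $\|W_+\|-\|W_-\|\ge ch_1$, and Le Cam's two-point bound gives (1). □

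## 3 Bound on the error of local coordinates

We turn to (2). Put $h_*=h+(n\epsilon^d)^{-1/2}+(n\epsilon^d)^{-2/d}$. The identity
$$\big(h\sqrt{n\epsilon^d}\big)^{d+2}=(n\epsilon^{d+2})^{(d-4)/2}$$
shows that $h_*\asymp h$ for $d\le4$, and $h_*\asymp(n\epsilon^d)^{-2/d}$ for $d\ge5$. Since $\mathcal R\le C$, it suffices to prove $\mathcal R\lesssim h_*$. We may assume $h_*\le\lambda^{-b}$ for a large constant $b$. Then
$$k:=\lambda^{-b}n\epsilon^d\quad\text{satisfies}\quad\lambda^b\le k\le\lambda^{-b}\epsilon^{-2}.\tag{5}$$
In Secs. 3–5, the powers of $\lambda$ hidden in $\lesssim$ do not depend on $b$.

Take $O(\lambda^2)$ disjoint groups of vertices, with independent Poisson sizes of mean $k\epsilon^{-d}$. Typically there are enough vertices. These *layers* are independent Poisson processes.

Let $o$ be a vertex near $p$, called the *root*, and let $R=\lambda^2$. For the analysis, project onto $T_oM$, choose an orthonormal basis, and divide by $\epsilon$. On $B_{2R}$ each layer has intensity
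$$\kappa\big(1+\mathbf a\cdot x+\tilde O(\epsilon^2)\big),\qquad \kappa=k\rho(o),\quad|\mathbf a|\le C\epsilon.\tag{6}$$
The rule is $A=\mathbb 1[\ell<1]$, where $\ell(x,y)\ge|x-y|$ and, for $|x-y|\le2$,
$$\ell(x,y)^2=|x-y|^2+\epsilon^2\big\|II_o\big(x-y,\tfrac{x+y}2\big)\big\|^2+\tilde O(\epsilon^3).\tag{7}$$
Let $A_2$ be the rule obtained by dropping the remainder in (7), and let $A_0=\mathbb 1[|x-y|<1]$. Let $\mathbb P_0$ be the law under which every layer has constant intensity $\kappa$. Except in Lemma 2, we work under $\mathbb P_0$ until Sec. 5. Everything proved for $A$ also holds for $A_2$, and for $A_0$ with $W_o$ replaced by $0$.

A *location* is any point $x$, sampled or not, presented to a procedure through its set of neighbors. Each point counts as its own neighbor. We begin with the familiar combination of common neighbors and shortest paths (cf. [Dani et al., 2022]).

**Lemma 2.** *Let $10^3\le t\le1/\epsilon$ and $\beta\le c$. Suppose that, in coordinates on $B_t$ centered at the root, edges are shorter than $1$ and all pairs closer than $1-\beta$ are adjacent. Suppose that a layer has intensity of order $k$, varying by a factor at most $1+\beta$ on unit balls. From this layer one can compute a function $\hat d$ on pairs of locations such that typically $\hat d(x,y)\ge|x-y|$ everywhere, and*
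$$\hat d(x,y)\le|x-y|+\eta(1+|x-y|)\quad\text{on }B_{t/10},\qquad\eta\lesssim\beta+k^{-1/2}+k^{-2/d}.$$

*Proof.* Use only locations within $t/2$ hops of the root, and put $\hat d=\infty$ for the others. The fraction of the neighbors of $x$ that are also neighbors of $y$ estimates the normalized volume of their lens to within $C(\beta+\lambda k^{-1/2})$. This volume decreases with $|x-y|$, and its derivative is bounded away from zero on $[0,3/2]$.

Link two locations if the resulting distance estimate is at most $1$. Give the link this estimate plus its error bound as weight. Let $\hat d$ be the least weight of a path whose intermediate points belong to the layer. The lower bound is immediate.

For the upper bound, use one link if $|x-y|\le1/2$. Otherwise divide $[x,y]$ into pieces of length between $1/4$ and $1/2$, and move each interior node to a vertex within $\lambda^2k^{-1/d}$ of it. The first-order changes in length telescope, leaving $\tilde O(k^{-2/d})$ per piece. □

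The next lemma is a linearized, stable form of the theorem of [Beckman and Quarles, 1953]. It uses Whitney's inequality [Dekel and Leviatan, 2004]: a continuous function $v$ on a ball is within $C\sup_z\|\Delta_z^jv\|_\infty$ of a polynomial of degree less than $j$.

**Lemma 3.** *Let $v:B_r\to\mathbb R^d$ be continuous, with $|(v(x)-v(y))\cdot(x-y)|\le\zeta$ whenever $|x-y|=1$. Then on $B_{r-C}$, $v$ is within $Cr^2\zeta$ of a field $x\mapsto Sx+x_0$ with $S$ skew-symmetric.*

*Proof.* Let $a_i$ be a unit vector in a small cap about $\pm e_i$. Differences commute, so $a_i\cdot\Delta_{a_1}\cdots\Delta_{a_d}v=O(\zeta)$ for each $i$. Hence $\Delta_{a_1}\cdots\Delta_{a_d}v=O(\zeta)$.

The sum of a cap with itself has nonempty interior. So, for each $i$, every $z\in B_4$ is a sum of boundedly many admissible vectors $a_i$. Thus $\Delta_z^dv=O(\zeta)$ away from the boundary. On each interior ball of radius $2$, $v$ is therefore within $C\zeta$ of a polynomial field of degree less than $d$.

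Suppose that a polynomial field satisfies the hypothesis on such a ball with $\zeta=0$. By analyticity it does so everywhere. Its component along any line is then a periodic polynomial, hence constant, so its gradient is skew-symmetric and it has the required form. Equivalence of norms in finite dimensions gives the conclusion on each ball of radius $2$. Comparing overlapping balls along a radius gives it on $B_{r-C}$. □

A *chart* $\Phi$ is computed from the graph on the root and some layers. It assigns to each location a point of $\mathbb R^d$, or leaves it undefined. Our charts use only vertices within $R$ hops of the root.

Let $N$ be the number of neighbors of the root in the chart's first layer, and put $\alpha=\kappa\upsilon_d/N$. Typically $\alpha=1+\tilde O(k^{-1/2})$. Let $\mathsf O$ be the orthogonal polar factor of $\sum x\,\Phi(x)^\top$, summed over these neighbors. The polar factor of a singular matrix is taken to be $0$. The quantities $\alpha$ and $\mathsf O$ are used only in the analysis.

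**Lemma 4.** *From $O(\lambda)$ layers one can compute a chart $\Phi$ such that typically $\Phi$ is defined on $B_{10}$, and*
$$|\mathsf O\Phi(x)-x|\le w:=\lambda^{5d+8}/k\quad\text{wherever it is defined.}$$

*Proof.* Say that $\Phi$ has accuracy $E$ and radius $r$ if it is defined on $B_r$ and lies within $E$ of a single isometry throughout its domain. Put $\Lambda=\lambda^5$.

Apply Lemma 2 with $t=R$. Choose vertices $l_1,\dots,l_d$ whose estimated distances from the root and from each other best match $1$ and $\sqrt2$. For $\hat d(0,x)\le R/10$, set $\Phi(x)_i=(1+\hat d(0,x)^2-\hat d(l_i,x)^2)/2$. This chart has radius $R/20$ and accuracy $\tilde O(k^{-1/d})\le\Lambda^{-2}$.

We show that any accuracy $E\in[\lambda^2\Lambda^{d+1}/k,\ \Lambda^{-2}]$ can be halved with $O(1)$ fresh layers and a loss of $O(1)$ in radius. In the analysis we take the isometry to be the identity and write $\Phi=\mathrm{id}+e$, extending $e$ by zero. After each step we discard the locations for which $|\Phi(x)-\Phi(0)|$ is within a constant of the radius or beyond it.

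**Smoothing.** Let $H_\tau$ be the convolution of $z\mathbb 1_{B_1}(z)$ with a smooth radial mollifier scaled to have support in $B_\tau$. Define
$$f_x(y)=N^{-1}\big[A(x,y)z-H_\tau(z)\big],\qquad z=\Phi(y)-\Phi(x).\tag{8}$$
If $E\le\tau$, this is $O(1/k)$, and it vanishes unless $\big||x-y|-1\big|\le C\tau$. Take $\tau=\Lambda E$, and add $\sum_yf_x(y)$, summed over a fresh layer, to $\Phi(x)$.

Replacing $A$ by $A_0$ changes this sum by $O(\lambda^2/k)$. By Bernstein's inequality on a grid of values of $(x,\Phi(x))$, the sum is uniformly within $C\lambda\sqrt{\tau/k}\le CE/\Lambda$ of its conditional mean. For $A_0$, the conditional mean of the new error is
$$e^*(x)=(1-\alpha)e(x)+\frac\alpha{\upsilon_d}\Big(\int_{x+B_1}e-\int H_\tau\big(y-x+e(y)-e(x)\big)\,dy\Big).\tag{9}$$
Both $H_\tau$ and $\nabla H_\tau$ have integral zero. Also, $\nabla^2H_\tau$ is $O(\tau^{-2})$ and is supported in a shell of thickness $2\tau$. Taylor's formula gives $e^*=\mathcal Ke+O(E/\Lambda)$, where $\mathcal K$ is convolution with $\upsilon_d^{-1}(\mathbb 1_{B_1}I-\nabla H_\tau)$. This kernel has bounded support and bounded $L^1$ norm.

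The classical decay estimate
$$|\widehat{\mathbb 1_{B_1}}(\xi)|+|\widehat{z\mathbb 1_{B_1}}(\xi)|\le C(1+|\xi|)^{-3/2}\qquad(d\ge2)\tag{10}$$
bounds the multiplier of $\mathcal K$ by $C(1+|\xi|)^{-1/2}$. So $\mathcal K^{2d+4}$ has a kernel that is bounded in $C^1$. After $2d+4$ steps,
$$\Phi=\mathrm{id}+s+O(\zeta),\qquad\|s\|_{C^1}\le CE,\qquad\zeta=E/\Lambda\ge E^2.$$

**Removing the smooth error.** Take another layer. Choose a vector field $u$, with supremum norm and Lipschitz constant at most $CE$, such that $\Phi+u\circ\Phi$ has the following property. It places adjacent vertices of this layer at distance at most $1+C\zeta$, and nonadjacent ones at distance at least $1-C\zeta$. The choice $u=-s$ is feasible.

For any feasible $u$, the new chart is $\mathrm{id}+v+O(\zeta)$, with $v=s+u$. Within $1/\Lambda$ of any interior pair at distance $1$, typically there are pairs of vertices at distances in $[1-2\zeta,1-\zeta]$ and in $[1+\zeta,1+2\zeta]$. Indeed, $k\zeta\Lambda^{1-d}\ge\lambda^2\Lambda$. The two resulting inequalities and the Lipschitz bound on $v$ give the hypothesis of Lemma 3, with $C\zeta$.

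The matrix $S$ in that lemma is $O(E)$, so $I+S=\exp S+O(E^2)$. The new accuracy is therefore $CR^2E/\Lambda\le E/2$.

After $O(\lambda)$ rounds the accuracy is $O(w/\lambda)$ and the radius still exceeds $30$. Subtract $\Phi(0)$ and restrict to $|\Phi|\le20$. Since $k^{-1}\sum xx^\top$ has eigenvalues of order one, $\mathsf O$ is within $Cw/\lambda$ of the orthogonal map that aligns the chart. □

We call a chart *good* if it satisfies the conclusion of Lemma 4 and $|\alpha-1|\le\lambda^2k^{-1/2}$.

## 4 Bound on the bias given a chart

We weight pairs of vertices by a self-stress, that is, by tensions on unit bars that balance at every point. Positioning errors then cancel to first order. This is an instance of Neyman orthogonality [Chernozhukov et al., 2018].

**Lemma 5.** *There is a smooth symmetric $F:\mathbb R^d\times\mathbb R^d\to\mathcal H$, depending only on $d$, that is supported in $B_4\times B_4$, is equivariant under $O(d)$, and satisfies*
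$$\int_{S^{d-1}}F(x,x-\theta)\otimes\theta\,d\theta=0\quad\text{for all }x,\tag{11}$$
$$\iint F\,(A-A_0)\,dx\,dy=\epsilon^2W_o+\tilde O(\epsilon^3).\tag{12}$$

*Proof.* Let $z_1=e_1$, $z_2=e_2$, $z_{3,4}=(e_1\pm e_2)/\sqrt2$ and $\sigma=(1,1,-1,-1)$. By the parallelogram law, $\sum_j\sigma_jq(z_j)=0$ for every quadratic form $q$.

Let $\beta_j$ be the uniform distribution on $[-z_j/2,z_j/2]$. Convolve a smooth probability density supported in $B_1$ with the three $\beta_l$, $l\ne j$, and call the result $\varphi_j$. Then $\bar\varphi=\varphi_j*\beta_j$ does not depend on $j$. On the space of midpoints $m$ and directions $\theta$, put
$$\omega_0=\sum_j\sigma_j\,\varphi_j(m)\,dm\otimes\tfrac12(\delta_{z_j}+\delta_{-z_j}).$$
For every smooth vector field $v$,
$$\int\theta\cdot\big(v(m+\tfrac\theta2)-v(m-\tfrac\theta2)\big)\,d\omega_0=\int\bar\varphi\sum_j\sigma_j\,z_j\cdot(\nabla v)z_j=0.\tag{13}$$
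The second moment matrix of $\varphi_j$ is that of $\bar\varphi$ minus $z_jz_j^\top/12$. Hence
$$\int\|II_o(\theta,m)\|^2d\omega_0=-\frac1{12}\sum_j\sigma_jQ_o(z_j)=-\frac1{12}\langle Y,W_o\rangle,$$
where $Y\in\mathcal H$ represents the functional $W\mapsto\sum_j\sigma_jW(z_j)$. Testing on $\mathrm{Re}(v_1+iv_2)^4$ shows that $Y\ne0$.

Let $\omega=c_1\int_{O(d)}(gY)\,g_*\omega_0\,dg$. Since $\mathcal H$ is irreducible, Schur's lemma lets us choose $c_1$ so that $\int\|II_o(\theta,m)\|^2d\omega=-2W_o$ for every $II_o$. The measure $\omega$ has a smooth density, because $g\mapsto gz_j$ is a submersion.

Define $F(x,y)$ as this density at $m=(x+y)/2$ and $\theta=(x-y)/|x-y|$, multiplied by a cutoff in $|x-y|$ that equals $1$ near $1$. Then (13) gives (11). By (7), up to $\tilde O(\epsilon^3)$, the threshold for $|x-y|$ is $1-\frac12\epsilon^2\|II_o(\theta,m)\|^2$. This gives (12). □

**The statistic.** Let $\vartheta$ be a radial Schwartz function with integral $1$ and compactly supported Fourier transform. Put $\vartheta_w=w^{-d}\vartheta(\cdot/w)$ and $\pi=\mathbb 1_{B_1}*\vartheta_w$. Given a chart $\Phi$, take four new layers $Y_1,\dots,Y_4$, keeping only the vertices at which $\Phi$ is defined. Use (8) with $\tau=w$ to define constant-coefficient differential operators
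$$\mathcal D_{x,x'}=\prod_{y\in Y_3}\big(1+f_x(y)\cdot\nabla\big)\prod_{y\in Y_4}\big(1-f_{x'}(y)\cdot\nabla\big).$$
Set
$$T=\frac{\upsilon_d^2}{N^2}\sum_{x\in Y_1}\sum_{x'\in Y_2}F(\Phi x,\Phi x')\Big[A(x,x')-(\mathcal D_{x,x'}\pi)(\Phi x-\Phi x')\Big].\tag{14}$$
Replace $T$ by $0$ if it is undefined or $\|T\|>1$. The purpose of the products is that, in expectation, they perform one more smoothing step without its noise.

For a good chart, let $\Psi=\mathsf O\Phi$ on $B_{10}$ and $\Psi=\mathrm{id}$ elsewhere. For a function $a$, let $\|a\|_w$ be the $L^2$ norm of the function that sends $u$ to the average of $|a|$ over $u+B_w$.

**Lemma 6.** *Conditionally on the layers of a good chart, $\mathsf OT$ has variance $\tilde O(k^{-3})$ and mean*
$$\epsilon^2W_o+\mathcal J(\Psi,\alpha)+\tilde O(\epsilon^2k^{-1/2}).\tag{15}$$
*The functional $\mathcal J$ is $O(d)$-equivariant and does not depend on the rule. For good charts with the same $\alpha$,*
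$$\|\mathcal J(\Psi,\alpha)\|\lesssim k^{-2},\qquad\|\mathcal J(\Psi,\alpha)-\mathcal J(\Psi',\alpha)\|\lesssim k^{-1/2}\|\Psi-\Psi'\|_w.\tag{16}$$

*Proof.* **Variance.** For $j\ge1$ we have $|\nabla^j\pi(z)|\le(C/w)^j(1+||z|-1|/w)^{-10}$. So the bracket in (14) is at most
$$C\exp\Big(\frac{C(n_x+n_{x'})}{kw}\Big)\Big(1+\frac{||x-x'|-1|}w\Big)^{-10},$$
where $n_x,n_{x'}$ count the nontrivial factors in $\mathcal D_{x,x'}$. These are Poisson variables of mean $O(kw)$, so each moment of the exponential is bounded. Typically $T=O(w)$, and the truncation is negligible.

Since $kw=\tilde O(1)$, adding a point to any of the four layers changes the untruncated sum by $\tilde O(k^{-2})$ in $L^2$. It changes nothing unless the point lies in $B_7$. The Poisson Poincaré inequality [Last and Penrose, 2017] bounds the variance by the integral of the mean square of this change against the intensity. This gives $\tilde O(k^{-3})$.

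**Mean.** The Poisson identity $\mathbb E\prod_y(1+i\xi\cdot f_x(y))=\exp(i\xi\cdot\kappa\int f_x)$ shows that $\mathbb E\,\mathcal D_{x,x'}$ is a translation. The conditional mean of $\mathsf OT$ is therefore, up to a negligible error,
$$\alpha^2\iint F(\Psi x,\Psi y)\big[A(x,y)-\pi(\Theta x-\Theta y)\big]dx\,dy,\qquad\Theta=\mathrm{id}+e^*+\tilde O(\epsilon^2).\tag{17}$$
Here $e^*$ is given by (9), with $e=\Psi-\mathrm{id}$ and $\tau=w$. It is $O(w)$ and is supported in $B_{12}$. By (12) and (5), replacing the displayed $A$ by $A_0$ subtracts $\epsilon^2W_o+\tilde O(\epsilon^2k^{-1/2})$.

The space $\mathcal H$ has no nonzero invariant vector, so $F$ integrates to zero against every function of $|x-y|$. What remains of (17) is thus $\alpha^2(I_2-I_1)$, where
$$I_1(\Theta)=\iint F(x,y)\,\pi(\Theta x-\Theta y),\qquad I_1(\mathrm{id})=0,$$
$$I_2(\Psi,\Theta)=\iint\big[F(\Psi x,\Psi y)-F(x,y)\big]\big[A_0(x,y)-\pi(\Theta x-\Theta y)\big].$$
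Define $\mathcal J$ as $\alpha^2(I_2-I_1)$ at $\Theta=\mathrm{id}+e^*$.

In $I_2$, the first bracket is $O(w)$. The second has absolute integral $O(w)$ in either variable, and $\nabla\pi(\Theta x-\Theta y)$ has absolute integral $O(1)$. Hence $I_2=O(w^2)$, and $I_2$ is $Cw$-Lipschitz in both maps for the norm $\|\cdot\|_w$.

**The derivative of $I_1$.** Let $\Theta=\mathrm{id}+a$, where $|a|\le Cw$ and $a$ is supported in $B_{12}$. The derivative of $I_1$ in the direction $\dot a$ is $2\int V\dot a$, where
$$V(x)=\int F(x,y)\otimes\nabla\pi(\Theta x-\Theta y)\,dy.$$
By (11), this is $O(w)$ if $\Theta y$ is replaced by $y$.

To treat the difference, use a Fourier series in $y$ to write $F$ as a rapidly convergent sum of products $F_0(x)g(y)$, with $g$ smooth and compactly supported. For each product, the difference is $-F_0(x)$ times an average over $t\in[0,1]$ of $\psi(\Theta x)$, where
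$$\psi=(\nabla^2\mathbb 1_{B_1})*\tilde a,\qquad\tilde a(u)=\int\vartheta_w\big(u-y-ta(y)\big)\,g(y)a(y)\,dy.$$
Let $\psi^\#(u)$ be the supremum of $|\psi|$ on $u+B_{Cw}$. Sobolev's inequality at scale $w$ gives
$$\|\psi^\#\|_2\le C\sum_{j\le d}w^j\|\nabla^j\psi\|_2.\tag{18}$$
The function $\tilde a$ has frequencies at most $C/w$, and $\|\tilde a\|_2\le Cw$. By (10) and (18),
$$\|\psi^\#\|_2\le C\|\tilde a\|_{H^{1/2}}\le Cw^{1/2}.\tag{19}$$
Also $\int|\dot a|\,|\psi\circ\Theta|\le C\|\dot a\|_w\|\psi^\#\|_2$. So $I_1$ is $Cw^{1/2}$-Lipschitz for $\|\cdot\|_w$. This allows us to drop the term $\tilde O(\epsilon^2)$ from $\Theta$ in (17), and proves (15).

By (9), $|e^*-e'^*|$ is at most $C|e-e'|$ plus the convolution of $|e-e'|$ with a kernel of bounded $L^1$ norm. Thus $\|e^*-e'^*\|_w\le C\|\Psi-\Psi'\|_w$, which gives the second bound in (16).

**The size of $\mathcal J$.** The last integral in (9) is $G(\Psi x)$, where
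$$G(u)=\int_0^1\!\!\int\nabla H_w\big(y+te(y)-u\big)\,e(y)\,dy\,dt.$$
This is $\nabla(z\mathbb 1_{B_1})$ convolved with a function whose $j$th derivatives are $O(w^{1-j})$ in $L^2$. By (10),
$$\|G\|_{H^{1/2}}\le Cw,\qquad\|\nabla^jG\|_2\le Cw^{3/2-j}\quad(1\le j\le d+1).$$
Applying (18) to $\nabla G$ gives $\|G\circ\Psi-G\|_2\le Cw^{3/2}$. The first term of (9) is $\tilde O(w^{3/2})$, and the integral over $x+B_1$ is $Cw$-Lipschitz. Therefore
$$\|\Delta_ze^*\|_2\lesssim w(|z|+w)^{1/2}\quad\text{for all }z.\tag{20}$$

Now take $a=se^*$, with $0\le s\le1$. Translating the variable in the definition of $\tilde a$ and using $|a|\le Cw$, we get
$$\|\Delta_z\tilde a\|_2\le C\big(\|\Delta_za\|_2+\|\Delta_z(ga)\|_2\big).$$
So $\tilde a$ also satisfies (20). Its part at frequencies near $2^j\le C/w$ then has $L^2$ norm $\tilde O(w2^{-j/2})$, and there are $O(\lambda)$ such parts. Hence (19) improves to $\|\psi^\#\|_2\lesssim w$. Integrating the derivative of $I_1$ in $s$ gives $I_1(\mathrm{id}+e^*)=\tilde O(w^2)$, which is the first bound in (16). □

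## 5 Bounding the mean of a block

The statistic $T$ is expressed in the frame of its chart, and it must be rotated before we average over roots. An error in this rotation could correlate with $\mathcal J$. To remove the correlation, we pass the frame through a chain of independent charts.

Let $m=\lceil5\lambda\rceil$. At the root $o$, build charts $\Phi_1,\dots,\Phi_m$ from disjoint collections of layers $\mathcal C_1,\dots,\mathcal C_m$. Let $\mathsf O_j$ be their alignments. Compute $T$ from $\Phi_m$. We call all this a *block*.

Let $V_j$ be the polar factor of $\sum\Phi_j(y)\Phi_{j+1}(y)^\top$, summed over the neighbors of the root in the first layer of $\mathcal C_{j+1}$. Typically
$$\mathsf O_jV_j\mathsf O_{j+1}^\top=I+O(w).\tag{21}$$
Put $S_j=V_j\cdots V_{m-1}T$, which is computable from the graph, and $Z_j=\mathsf O_jS_j$.

**Lemma 7.** *Under the true intensity (6), for every $j$,*
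$$\mathbb E\|Z_j-\epsilon^2W_o\|^2\lesssim k^{-3},\qquad\|\mathbb EZ_j-\epsilon^2W_o\|\lesssim\epsilon^2k^{-1/2}.\tag{22}$$
*Moreover, $\mathbb E\,\|\mathbb E[Z_1\mid\mathcal C_1]\|\le C\epsilon^2$.*

*Proof.* **Constant intensity.** Typically $Z_j=\Gamma_j\mathsf O_mT$, where $\Gamma_j=\mathsf O_jV_j\cdots V_{m-1}\mathsf O_m^\top=I+\tilde O(1/k)$. Under $\mathbb P_0$, the first bound in (22) follows from Lemma 6 and $\epsilon^2\le1/k$. For the second we must show
$$\mathbb E_0\big[\Gamma_j\mathcal J(\Psi_m,\alpha)\big]=\tilde O(\epsilon^2k^{-1/2}),\tag{23}$$
where the integrand is set to zero unless all charts are good.

For the rule $A_0$, this expectation is exactly zero. Indeed, applying an orthogonal map to all points preserves their law and their graph, and applies the same map to the integrand.

To compare $A$ with $A_0$, condition on the sizes of the chart layers and apply Lemma 1 to their union. Take $\Omega=B_{2R}$, $U=B_R$ and $\delta=\tilde O(\epsilon^2)$. The rule outside $B_R\times B_R$ does not affect the block, so we may set it equal to $A_0$. The coupling fails with probability $\tilde O(k^{3/2}\epsilon^2)$. By (16), this contributes $\tilde O(\epsilon^2k^{-1/2})$ to (23).

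On $\mathcal E$ the two graphs agree. So do $\alpha$, the matrices $V_j$, and the procedures that define the charts. Each $\mathsf O_j$ changes by $O(k^{-1}\sum_iD_i)$, which has mean $\tilde O(\epsilon^2)$.

A location $x$ has the same neighbors in both configurations unless $||x-X_i|-1|\le s_i:=\delta+D_i$ for some $i$. Inside these shells, $|\Psi_m-\Psi_m'|\le2w$. Typically a ball of radius $w$ meets $\tilde O(1)$ shells. Shell $i$ fills a fraction $O(s_i/w)$ of such a ball, and the centers of the balls meeting it form a set of volume $O(w)$. By the Cauchy–Schwarz inequality,
$$\|\Psi_m-\Psi_m'\|_w\lesssim\|\mathsf O_m-\mathsf O_m'\|+\Big(w\sum_is_i^2\Big)^{1/2}.$$
By Lemma 1, the right side has mean $\tilde O(\epsilon^2)$ on $\mathcal E$. The two bounds in (16) now give (23).

**True intensity.** Let $\mathcal L$ be the likelihood ratio, relative to $\mathbb P_0$, of all layers of the block restricted to $B_R$. Let $\xi$ be the sum of their points. By (5) and (6), $\mathbb E_0\mathcal L^2\le2$, and typically
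$$|\xi|\lesssim\sqrt k,\qquad\mathcal L=1+\mathbf a\cdot\xi+\tilde O(k\epsilon^2)\le2.$$
So typical events remain typical, and the first bound in (22) carries over. Write $\tilde Z=Z_j-\epsilon^2W_o$. The remainder in $\mathcal L$ contributes $\tilde O(k\epsilon^2\cdot k^{-3/2})$ to $\mathbb E\tilde Z$, which is acceptable.

It remains to bound $\mathbb E_0[(\mathbf a\cdot\xi)\tilde Z]$. For the rule $A_2$ it vanishes, since $x\mapsto-x$ preserves the graph, reverses $\xi$ and acts trivially on $\mathcal H$. Couple $A$ with $A_2$ by Lemma 1, now on all layers of the block and with $\delta=\tilde O(\epsilon^3)$. By the Cauchy–Schwarz inequality, failure of the coupling contributes
$$\tilde O\big(\epsilon\sqrt k\cdot k^{-3/2}\cdot(k^{3/2}\epsilon^3)^{1/2}\big)=\tilde O(\epsilon^{5/2}k^{-1/4})\lesssim\epsilon^2k^{-1/2}.$$
On success, $S_j$ is unchanged, while $\xi$ and $\mathsf O_j$ change by $\tilde O(k\epsilon^3)$ and $\tilde O(\epsilon^3)$ in $L^2$. Since $S_j=\tilde O(1/k)$ in $L^2$, this contributes $\tilde O(\epsilon^4k^{-1/2})$. We have proved (22).

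**Decorrelation.** Let $t_j=\mathbb E[Z_j\mid\mathcal C_j]$. The matrix in (21) depends only on $\mathcal C_j$ and $\mathcal C_{j+1}$, and $Z_{j+1}$ does not involve $\mathcal C_j$. Up to negligible terms,
$$t_j=\mathbb EZ_{j+1}+\mathbb E\big[(\mathsf O_jV_j\mathsf O_{j+1}^\top-I)\,t_{j+1}\mid\mathcal C_j\big].$$
By (21) and (22), $\mathbb E\|t_j\|\le C\epsilon^2+\frac12\mathbb E\|t_{j+1}\|$. Since $\|t_m\|\le1$ and $2^{-m}\le\epsilon^2$, the last claim follows. □

## 6 Bounding the risk (2)

Reserve one more layer, the *skeleton*. Project onto $T_pM$ and divide by $\epsilon$. Lemma 2 applies to the skeleton with root $p$, $t=10^3h/\epsilon$ and $\beta=C(h^2+\epsilon)$. It gives $\eta\lesssim h_*$, and $\lambda\eta$ is small when $b$ is large. From now on we condition on a typical skeleton.

Let $s_0\in[h/\epsilon,2h/\epsilon)$ be a power of $2$. Choose as roots a maximal set of skeleton vertices that lie within estimated distance $s_0$ of $p$ and at estimated distance at least $10R$ from each other. Their number $n_0$ is at least $c(h/(\epsilon R))^d$. Their blocks use disjoint regions and are therefore independent.

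**A common frame.** Let $o$ be a root or $p$, and let $s\in[1,4s_0]$ be a power of $2$. Consider the skeleton vertices within estimated distance $s$ of $o$. Choose coordinates $c_{o,s}$ for them, with $c_{o,s}(o)=0$, that reproduce $\hat d$ to within $3\eta s$. The projected coordinates $x-o$ are feasible. The set contains a simplex of size comparable to $s$ with bounded aspect ratio. So, by trilateration, every feasible choice satisfies
$$c_{o,s}(x)=U_{o,s}^{-1}(x-o)+O(\eta s)$$
for some linear isometry $U_{o,s}:\mathbb R^d\to T_pM$.

Put $U=U_{p,4s_0}$. Apply to $c_{o,s_0}$ the orthogonal map that fits it best, in the maximum norm, to $c_{p,4s_0}-c_{p,4s_0}(o)$. Then fit each $c_{o,s/2}$ to $c_{o,s}$ in the same way. Consecutive isometries differ by $O(\eta)$, and there are $O(\lambda)$ scales. Hence $U_{o,1}=U+O(\lambda\eta)$ for every root.

For the block at $o$, use a basis of $T_oM$ within $O(h)$ of $U$. Since $II$ is Lipschitz, $W_o=W_p\circ U+O(h)$ in this basis. Let $V_0$ be the polar factor of $\sum_xc_{o,1}(x)\Phi_1(x)^\top$. It depends only on the skeleton and on $\mathcal C_1$, and typically $V_0\mathsf O_1^\top=I+\tilde O(h_*)$.

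**Averaging.** The output of the block is $S(o)=V_0S_1$, which typically equals $V_0\mathsf O_1^\top Z_1$. By the last claim of Lemma 7 and then (22),
$$\mathbb ES(o)=\mathbb EZ_1+\tilde O(h_*\epsilon^2)=\epsilon^2\,W_p\circ U+\tilde O(h_*\epsilon^2).$$
The first bound in (22) gives $\mathbb V\mathrm{ar}\,S(o)\lesssim k^{-3}+h_*^2\epsilon^4$. Define
$$\widehat W=\frac1{n_0\epsilon^2}\sum_oS(o),$$
and project it onto a fixed ball of $\mathcal H$ that contains all admissible targets. If any step is undefined, put $\widehat W=0$. By independence of the blocks,
$$\mathbb E\|\widehat W-W_p\circ U\|\lesssim h_*+(n_0k^3\epsilon^4)^{-1/2}\lesssim h_*+\big(n^3\epsilon^{2d+4}h^d\big)^{-1/2}=h_*+h.$$
This proves (2) and completes the proof of Theorem 1. □
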